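# The Size of Tight Formulations for Storage with Sustained Reserves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reserves sold by a storage unit must last as long as they are called, but known convex hull results check the reserves of one period at a time. We study reserves that use the full flexibility of a unit and can be called during any $L$ consecutive periods of a horizon of $T$ periods. The unit has constant parameters, no self-discharge, and no separate reserve caps. We give an exact Mixed-Integer Programming (MIP) model of linear size and show that it is a network flow problem once the operating modes are fixed. This yields a convex hull formulation of size $T^{O(\min\{L,T/L\})}$, also with investment decisions.

We then prove lower bounds for every fixed choice of rational power limits and efficiencies with losses, provided that the capacity covers $L$ periods of full discharging and the unit can be filled in half the horizon. The smallest linear description of the hull, with any extra variables, has size $2^{\Theta(L+\log T)}$ if $L\le\sqrt T$, and size $T^{\Theta(T/L)}$ if $L\ge T^{1/2+\varepsilon}$. It is polynomial exactly when $\min\{L/\log T,\,T/L\}$ stays bounded. The superpolynomial lower bounds hold even if the formulation only needs to be exact at positive energy prices and nonnegative reserve prices.

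**Index Terms.** Energy storage, reserves, convex hull, tight formulation, extension complexity, network flows.

## Nomenclature

*Parameters:*

- $T,\ L,\ \Delta$: number of periods ($T\ge2$), call duration in periods ($1\le L\le T$), and period length
- $E,\ e_0$: usable capacity and initial state of charge
- $P^C,P^D$: charge and discharge power limits
- $\eta^C,\eta^D$: charge and discharge efficiencies, in $(0,1]$
- $C=\eta^CP^C\Delta,\ \ D=P^D\Delta/\eta^D,\ \ S=C+D$
- $\omega=\min\{L,T/L\}$
- $W_t=\{\max\{1,t-L+1\},\dots,t\}$

*Variables:*

- $e_t$: scheduled state of charge at the end of period $t$
- $p^C_t,p^D_t,x_t$: charging, discharging, and net charging power
- $r^+_t,r^-_t$: up and down reserves
- $\delta_t,\delta^+_t,\delta^-_t$: operating mode as scheduled, under a full up call, and under a full down call

## I. Introduction

### A. Motivation

A generator that can deliver a reserve for one period can usually continue in the next. A storage unit may not be able to, since every period of a call moves it closer to being full or empty. A model that checks each period separately can therefore sell the same energy several times.

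Large energy system models need storage formulations that avoid this error. They also need them to be small and to have a strong Linear Programming (LP) relaxation. This paper determines when accuracy, tightness, and polynomial size can be achieved together.

### B. Background & Literature Review

Pozo [2] described the convex hull of storage operation for one period, and Elgersma et al. [1] did so including reserves and investments. The latter authors point out that the common reserve model confines reserves to the scheduled mode, while the more flexible model of Momber et al. [3] can promise too much. They leave open the multi-period hull, and they ask for a formulation of fully flexible reserves that is accurate, tight, and small.

Without reserves, the multi-period problem is tractable. Bakhshi and Ostrowski [4] gave a shortest-path algorithm and an extended formulation, and Bansal and Günlük [5] obtained related results for warehouse problems. Morales [6] characterized the extreme points and found facets in the original variables.

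Calls that last several periods have mainly been studied as a modeling question. Bruninx et al. [7] protect pumped storage against the accumulated worst-case call. Lauinger, Coté, and Sun [8] bound the total activation over the horizon and derive an exact mixed-integer bilinear model. They use a separate binary variable for the mode under a full down call, an idea that we also use. They also note that losses can be profitable when headroom is scarce. We are not aware of convex hull results for models in which the reserves of several periods are called together.

Our proofs build on several known techniques. Taking differences of window constraints goes back to Veinott and Wagner [9], and turning a dynamic program into an LP to Martin et al. [10]. Lower bounds through the correlation polytope are due to Fiorini et al. [11], and Aboulker et al. [13] derived such bounds on grids. All-or-nothing use of capacity over time intervals is also the source of hardness in unsplittable flow on a path [14].

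### C. Contributions

We make the following contributions, for a unit with constant parameters, no self-discharge, and no separate reserve caps.

1. We give an exact linear-size MIP model of fully flexible reserves for every call duration, and identify its network structure (Theorem 1).
2. We construct its multi-period convex hull, also with investments (Theorem 2). The size is polynomial for calls of bounded duration. It is also polynomial for calls that last a fixed fraction of the horizon, including the whole horizon.
3. For fixed lossy units with rational data, under two conditions on the capacity, we prove lower bounds on every exact LP (Theorem 3). They determine exactly which call durations allow polynomial size. They match the upper bounds up to a constant in the exponent, except when $L$ is slightly above $\sqrt T$.
4. We bound the gap of the linear-size LP relaxation independently of $T$ and $L$, for units that start neither full nor empty (Theorem 4).

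## II. Background: Sustained Reserves

### A. Modeling Deliverable Offers

We measure the state of charge from its minimum, so that it must lie in $[0,E]$. Net charging power $x$ changes it in one period by

$$\varphi(x)=\eta^C\Delta x\quad(x\ge0),\qquad \varphi(x)=\Delta x/\eta^D\quad(x\le0).$$

An *offer* consists of a schedule $x$ and reserves $r^+,r^-\ge0$. Its scheduled states are $e_t=e_{t-1}+\varphi(x_t)$.

A *call* starting in period $s$ requests a net charging power in $[x_t-r^+_t,\ x_t+r^-_t]$ for each $t=s,\dots,\min\{s+L-1,T\}$. The offer is *deliverable* if the unit can follow every call, starting from $e_{s-1}$, within its power and energy limits. A call may reverse the operating mode. Nothing is required after it ends, when the unit can be rescheduled.

For $L=1$, each period is checked separately, as in [1]. For $L=T$, the offer must withstand every activation pattern.

The profit of an offer is

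$$\Pi=\sum_{t=1}^T\left(-\pi_tx_t+\gamma^+_tr^+_t+\gamma^-_tr^-_t\right)+\lambda(e_T-e_0).$$

We call the prices *regular* if the energy prices $\pi_t$ and the final energy value $\lambda$ are positive, and the reserve prices $\gamma^\pm_t$ are nonnegative.

### B. Measuring the Size of a Formulation

An *extended formulation* of a polytope is a linear system whose solution set maps affinely onto it. Its *size* is its number of inequalities, and $\operatorname{xc}$ denotes the smallest possible size. We use the following result of Kaibel and Weltge [12]:

$$\operatorname{xc}(\mathrm{COR}(K))\ge1.5^K,\qquad \mathrm{COR}(K)=\operatorname{conv}\{\xi\xi^\top:\xi\in\{0,1\}^K\}.\tag{1}$$

## III. Tight Storage Models

### A. Method: Capacity as a Flow

A reserve sold in period $t$ occupies part of the storage capacity, which is released in period $t+L$. We track this capacity as a flow. If the periods are written in rows of length $L$, each period interacts only with its neighbors in time and with the periods directly above and below it. The resulting grid can be swept by rows or by columns, which gives the upper bounds.

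With losses, the down reserve is a convex function of the capacity that it occupies. Suitable prices therefore make it optimal to sell either none of it or all of it. For the lower bound, we use these decisions as bits in a computation on the grid.

### B. Exact MIP Formulation

The following model uses the reserve variables of [1], and gives each of the two extreme calls its own mode variable.

---

**SR-MIP model:** Sustained Reserves MIP. For all $t$:

$$e_t=e_{t-1}+\eta^Cp^C_t\Delta-p^D_t\Delta/\eta^D\tag{2a}$$

$$e_t+\sum_{i\in W_t}\left(\eta^Cr^{C-}_i+r^{D-}_i/\eta^D\right)\Delta\le E\tag{2b}$$

$$e_t-\sum_{i\in W_t}\left(\eta^Cr^{C+}_i+r^{D+}_i/\eta^D\right)\Delta\ge0\tag{2c}$$

$$0\le p^C_t\le P^C\delta_t,\qquad 0\le p^D_t\le P^D(1-\delta_t)\tag{2d}$$

$$0\le p^C_t+r^{C-}_t\le P^C\delta^-_t,\qquad 0\le p^D_t-r^{D-}_t\le P^D(1-\delta^-_t)\tag{2e}$$

$$0\le p^C_t-r^{C+}_t\le P^C\delta^+_t,\qquad 0\le p^D_t+r^{D+}_t\le P^D(1-\delta^+_t)\tag{2f}$$

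$$r^{C\pm}_t,\ r^{D\pm}_t\ge0,\qquad \delta_t,\delta^+_t,\delta^-_t\in\{0,1\}\tag{2g}$$

The offer is $x_t=p^C_t-p^D_t$ and $r^\pm_t=r^{C\pm}_t+r^{D\pm}_t$.

---

We write $\mathcal P$ for the convex hull of the solutions, and SR-LP for the LP relaxation.

Let $\rho_i$ and $\sigma_i$ be the summands in (2b) and (2c). Let $h_t$ and $f_t$ be the slacks of these two constraints. Put

$$y_t=e_t-e_{t-1},\qquad v_t=y_t+\rho_t,\qquad w_t=y_t-\sigma_t.$$

With $h_0=E-e_0$, $f_0=e_0$, and $\rho_t=\sigma_t=0$ for $t\le0$, we obtain

$$\begin{aligned}h_{t-1}+\rho_{t-L}&=h_t+v_t,& v_t&=y_t+\rho_t,\\ f_{t-1}+\sigma_{t-L}+w_t&=f_t,& y_t&=w_t+\sigma_t.\end{aligned}\tag{3}$$

**Theorem 1.**

(a) *The offers produced by the SR-MIP model are exactly the deliverable offers.*

(b) *For fixed binary variables, the model is affinely equivalent to a network flow problem with conservation equations (3). Its bounds are $h_t,f_t,\rho_t,\sigma_t\ge0$, and each of $v_t,y_t,w_t$ lies in $[0,C]$ or $[-D,0]$ according to its mode.*

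(c) *For each period, the LP relaxation of the power constraints (2d)–(2g) is the convex hull of their solutions.*

*Proof.* See Appendix A.

### C. Convex Hull for Operation and Investment

**Theorem 2.**

(a) *For all parameter values, $\operatorname{xc}(\mathcal P)\le T^{O(\omega)}$.*

(b) *If $C/D$ is a fixed rational number, then also $\operatorname{xc}(\mathcal P)\le2^{O(L)}T^{O(1)}$.*

(c) *Bound (a) also holds for the joint hull of investment and operation, where $(P^C,P^D,E,e_0)$ ranges over a polytope given by a bounded number of inequalities.*

*Proof.* See Appendix B.

These formulations are path polytopes of explicit acyclic graphs. Optimizing a linear objective is therefore a longest-path problem of the stated size.

### D. Lower Bound for Every Formulation

We allow any LP whose constraints do not depend on the prices, and in which $x$, $r^\pm$, and $e_T$ are affine functions of the variables.

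**Theorem 3.** *Fix positive rational $P^C,P^D,\Delta,\eta^C,\eta^D$ with $\eta^C\eta^D<1$. There are constants $c,\omega_0>0$ such that the following holds whenever $\omega\ge\omega_0$ and*

$$E\ge LD,\qquad E-e_0\le CT/2.\tag{4}$$

*Every LP that has the same optimal profit as the SR-MIP model for all regular prices has at least $2^{c\,\omega\log(2L/\omega)}$ inequalities.*

*Proof.* See Appendix C.

The first condition in (4) says that a full unit can discharge at full power throughout one call. The second says that the unit can be filled in half the horizon.

**Corollary 1.** *Fix the data as in Theorem 3, assume (4), and fix $\varepsilon>0$. Then*

$$\log\operatorname{xc}(\mathcal P)=\begin{cases}\Theta(L+\log T)&\text{if }L\le\sqrt T,\\[2pt] \Theta\big((T/L)\log T\big)&\text{if }L\ge T^{1/2+\varepsilon}.\end{cases}$$

*A family of such instances has hulls of size polynomial in $T$ if and only if $\min\{L/\log T,\ T/L\}$ is bounded.*

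*Proof.* Theorem 2 gives the upper bounds. The hull has dimension at least $T$, so $\operatorname{xc}(\mathcal P)\ge T$. This covers $\omega<\omega_0$, and together with Theorem 3 it gives both lower bounds. For the last statement, use the two estimates with $\varepsilon=1/4$. In the remaining range $\sqrt T<L<T^{3/4}$, we have $\omega\ge T^{1/4}$, so Theorem 3 gives a superpolynomial bound. ∎

Thus, longer calls first make the hull larger and then make it smaller again. The construction has a further consequence.

**Corollary 2.** *For data fixed as in Theorem 3, maximizing the profit at regular prices is strongly NP-hard, already for $T=L^2$ and $e_0=E=LD$.*

*Proof.* See Appendix C.

### E. Quality of the Small LP Relaxation

Theorem 3 concerns exact formulations. The SR-LP model is still a good approximation when a single period moves only a small part of the capacity.

**Theorem 4.** *Let $R=\min\{e_0,E-e_0\}>0$. For all $T$, $L$, and all prices, the optimal profit of the SR-LP model is at most $1+6S/R$ times that of the SR-MIP model.*

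*Proof.* See Appendix D.

## IV. Illustrative Example

Let $T=L=2$, $\Delta=1$ h, $P^C=P^D=10$ MW, $\eta^C=0.5$, $\eta^D=1$, and $e_0=E=20$ MWh. Suppose the unit is scheduled to discharge 10 MW in both hours.

Down reserves are deliverable exactly when $v_1\le0$ and $v_1+v_2\le0$, with $v_1,v_2\in[-10,5]$. Their sum is largest for $v=(-5,5)$, which gives $r^-=(5,20)$ MW and a total of 25.

The SR-LP model also allows $\delta^-_t=2/3$ and $r^{C-}_t=r^{D-}_t=20/3$ MW in both hours, for a total of $80/3$. The schedule itself never charges and discharges simultaneously. The response to the call does, and the resulting losses let the model sell more reserve. This is why positive energy prices do not make the relaxation exact.

## V. Conclusions

Fully flexible sustained reserves have an exact MIP model of linear size. For the lossy units of Corollary 1, the convex hull has a polynomial-size description exactly when calls last $O(\log T)$ periods or a constant fraction of the horizon. Between these regimes, no choice of cuts or extra variables gives a formulation that is both tight and of polynomial size.

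Our bounds are asymptotic, and we have not tested the formulations computationally. For $\sqrt T\ll L\le T^{1/2+o(1)}$, the exponents of the upper and lower bounds still differ by a factor of at most $O(\log T)$. Separate reserve caps can be added to the MIP model, but our hull results do not cover them.

## Appendix

### A. Proof of Theorem 1

*(a)* Since $\varphi$ is increasing, the extreme states of charge at the end of period $t$ arise from a full down call or a full up call throughout $W_t$. An offer is therefore deliverable if and only if, for all $t$,

$$-P^D\le x_t-r^+_t,\qquad x_t+r^-_t\le P^C,$$

$$e_t+\sum_{i\in W_t}\big(\varphi(x_i+r^-_i)-\varphi(x_i)\big)\le E,\qquad e_t-\sum_{i\in W_t}\big(\varphi(x_i)-\varphi(x_i-r^+_i)\big)\ge0.$$

In an MIP solution, each of (2d), (2e), and (2f) bounds two nonnegative quantities, at most one of which is positive. These are the positive and negative parts of $x_t$, $x_t+r^-_t$, and $x_t-r^+_t$, respectively. Hence

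$$y_t=\varphi(x_t),\qquad v_t=\varphi(x_t+r^-_t),\qquad w_t=\varphi(x_t-r^+_t),$$

and (2) gives the conditions above.

Conversely, given a deliverable offer, define the variables through these positive and negative parts. Their monotonicity gives $r^{C\pm}_t,r^{D\pm}_t\ge0$.

*(b)* Given $h_0$ and $f_0$, the equations (3) are equivalent to the definitions of $h,f,v,w$, by taking consecutive differences. Each variable occurs exactly once on a right-hand side and at most once on a left-hand side.

Read each equation as a node, with inflow on the left and outflow on the right. Variables that occur only once are arcs to an additional terminal node, and $h_0,f_0$ are supplies. Fixing the binary variables fixes the signs of $v_t,y_t,w_t$. The original variables are then affine functions of the flows.

*(c)* For each of the three modes, use as coordinates the mode variable, the charging power divided by $P^C$, and one minus the discharging power divided by $P^D$. These nine coordinates lie in $[0,1]$. Every other constraint says that one coordinate is at most another.

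Draw a uniform threshold in $(0,1)$. Round the coordinates above it to 1 and the others to 0. This preserves all constraints, and the expected result is the original point. ∎

### B. Proof of Theorem 2

*1) Values at a vertex.* Every vertex of $\mathcal P$ is a vertex of one of the flow polytopes of Theorem 1(b). At such a vertex, there is a spanning tree outside which every arc is at a bound.

The flow on a tree arc is found by removing that arc and summing (3) over the component that does not contain the terminal node. Only $3T$ arcs have nonzero bounds. Hence every flow lies in

$$\Lambda=\{iC+jD+kh_0+lf_0:\ i,j,k,l\in\mathbb Z,\ |i|,|j|\le3T,\ |k|,|l|\le1\}.$$

This set has $O(T^2)$ elements. Moreover, $\rho_t,\sigma_t\in[0,S]$. We call values with these properties *admissible*.

*2) A path formulation.* Order the periods in any way. Call a flow variable *open at stage $j$* if it occurs in the equations of two periods, exactly one of which is among the first $j$. We build a graph with layers $0,\dots,T$. Layer $j$ has one node for each assignment of admissible values to the variables open at stage $j$.

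Take a node of layer $j-1$. Consider every assignment of modes and admissible flows to the $j$-th period that agrees with this node and satisfies the equations and bounds of that period. Each such assignment gives an edge to the resulting node of layer $j$. A period involves at most eleven flows, so each node has $T^{O(1)}$ outgoing edges.

The paths from layer 0 to layer $T$ are exactly the MIP solutions with admissible flows. These include all vertices of $\mathcal P$. The unit flow polytope of this acyclic graph is the convex hull of its paths, and has one inequality per edge. The model variables are affine functions of the edge variables, so this is an extended formulation of $\mathcal P$.

*3) Two orders.* In chronological order, the open variables are $h_t$, $f_t$, and at most $2L$ variables $\rho_i,\sigma_i$. This gives size $T^{O(L)}$. If $C/D$ is a fixed rational number, then $\Lambda\cap[0,S]$ has boundedly many elements. The size is then $2^{O(L)}T^{O(1)}$, which proves (b).

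Next, write the periods in rows of length $L$ and process them column by column, from top to bottom. At most two variables $\rho_i,\sigma_i$ are open at any stage. The processed periods form at most $\lceil T/L\rceil$ intervals, so at most $4\lceil T/L\rceil$ variables $h_i,f_i$ are open. This gives size $T^{O(T/L)}$ and completes (a).

*4) Investments.* Use the coordinates $\theta=(C,D,h_0,f_0)$. For fixed modes, the feasible pairs of investments and flows form a polytope. At a vertex of this polytope, the flow is a vertex of the flow polytope for $\theta$.

By step 1, this flow equals a tree solution $F(\theta)$, where $F$ is linear and $F(\theta')$ satisfies (3) for every $\theta'$. The bounds on $F(\theta')$ are sign conditions on linear forms of the type in $\Lambda$, with $3T+1$ in place of $3T$.

Consider the $O(T^2)$ hyperplanes given by all nonzero forms of this type and by the investment constraints. Suppose that those through $\theta$ share a direction $d\ne0$. Then both points $(\theta\pm\epsilon d,\ F(\theta\pm\epsilon d))$ are feasible for small $\epsilon>0$, which is impossible at a vertex.

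So $\theta$ is the unique intersection point of four of these hyperplanes, which leaves $O(T^8)$ candidates. Build the graph of step 2 for each feasible candidate, and join these graphs in parallel. This proves (c). ∎

### C. Proofs of Theorem 3 and Corollary 2

All constants below depend only on the fixed data. We first define arrays that compute with bits, and then find regular prices under which the optimal offers are the states of a given array.

*1) Arrays.* An *array* is a grid of cells, whose columns we call *lanes*. Each cell has one of five types, which restricts its input and output.

| Cell | Input | Output |
|---|---|---|
| empty | $0$ | $0$ |
| wire | in $[0,C]$ | equal to the input |
| switch | in $\{0,S\}$ | equal to the input |
| sink | in $[0,C]$ | $0$ |
| source | $0$ | in $[0,C]$ |

Each row is partitioned into *blocks* of consecutive lanes. A *state* assigns inputs and outputs to all cells such that the total input of each block equals the total output of the previous row in the same lanes. The first row receives nothing. The last row contains only sinks and empty cells. A *bit* is the output of a switch divided by $S$.

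**Lemma 1.** *For $k\ge2$ and $M=2^\mu\ge2$, there is an array with $O(kM^2)$ lanes and $O(k)$ rows with the following property. An affine function of its bits maps its states onto $\{\xi\xi^\top:\xi\in\{0,1\}^{k\mu}\}$.*

*Proof.* Let $m=\lceil D/C\rceil$, so that $mC<S\le(m+1)C$. Thus $m+1$ numbers in $[0,C]$ can sum to $S$, but only if all of them are positive. We use five operations, in which all cells not mentioned are empty.

- **Sum.** A block of switches that receives only bits preserves the number of ones and imposes nothing else. With a single bit, it keeps that bit or moves it across empty lanes.
- **New.** A group of $m+1$ sources feeds one switch. This creates an arbitrary bit.
- **Delete.** A bit feeds $m+1$ sinks.
- **Copy.** A bit feeds $m+1$ wires, and $m$ sources are placed on each side of them. In the next row, each outer wire and its adjacent sources feed one switch. The other wires feed sinks. If the bit is 0, each switch receives at most $mC<S$ and must be 0. If the bit is 1, all wires are positive, so both switches must be 1.
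- **Join.** Each of two neighboring bits feeds its own block of one wire and $m$ sinks. Its wire is positive exactly when the bit is 1. The two wires, and $m-1$ sources between them, then feed one switch. This switch can be 0 only if both wires are zero, and 1 only if both are positive. So all three bits are equal.

In Copy and Join, both bit values are attainable: give all wires, sources, and sinks the value $0$, or all the value $S/(m+1)$.

These operations give two tests on neighboring bits $(b,b')$, which leave the bits unchanged. Join followed by Copy enforces $b=b'$. To enforce $b\ge b'$, copy $b'$, sum its left copy and a New bit into a single switch, and join the result with $b$.

Each test needs a bounded number of rows and lanes. We can therefore group the lanes into *slots* of constant width, each holding at most one bit between operations, so that a test fits within two neighboring slots. Any set of neighboring pairs can be tested in two phases, first the odd pairs and then the even pairs. This takes a bounded number of rows.

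A *register* consists of $M$ groups of $M$ slots. It holds one bit in the first slot of each of its first $M-1$ groups. Its value is its number of ones, which lies in $\{0,\dots,M-1\}$. Two neighboring registers, with values $z$ on the left and $z'$ on the right, are exchanged as follows.

1. In the right register, fill the other slots of the first $M-1$ groups with New bits. Enforce equality within each group. The two registers now contain $z+Mz'$ ones in total.
2. Apply one Sum across both registers, with switches in the first $M^2-1$ slots. Enforce that these bits are nonincreasing. The $j$-th bit, which we call $\chi_j$, is now 1 exactly when $j\le z+Mz'$.
3. Apply another Sum across both registers. Place switches in all slots of the first $M-1$ groups on the left, and in the $M-1$ usual positions on the right. Enforce equality within each of these left groups, and delete all but its first bit.

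The new left and right values $\tilde z,\tilde z'$ satisfy $M\tilde z+\tilde z'=z+Mz'$ and $0\le\tilde z'<M$. Hence $(\tilde z,\tilde z')=(z',z)$. The exchange is feasible for all $z,z'$ and takes a bounded number of rows. Moreover, the bits $\chi_j$ encode $z+Mz'$ in unary, so every function of $(z,z')$ is an affine function of them.

Now create $k$ registers with arbitrary values, using New. Perform $k$ rounds that alternately exchange all odd and all even neighboring pairs, and then delete all bits. In this odd–even transposition network, every two registers are exchanged exactly once [16].

Let $\xi\in\{0,1\}^{k\mu}$ list the binary digits of the $k$ values. Every $\xi$ occurs in some state. Each product $\xi_i\xi_j$ depends on at most two registers, so it is an affine function of the bits of one exchange. ∎

*2) From an array to a schedule.* Let $\psi=\varphi^{-1}$. It has slope $\alpha=\eta^D/\Delta$ on $[-D,0]$ and slope $\beta=1/(\eta^C\Delta)>\alpha$ on $[0,C]$. We assign to each period one of the following types. The prices in the last two columns are explained in step 3.

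| Period | Allowed $(v,y)$ | $\gamma^-_t$ | $\pi_t+\gamma^-_t$ |
|---|---|---|---|
| discharge | $v=y=-D$ | $0$ | $2g_t/\alpha$ |
| idle | $v=y=0$ | $0$ | $2g_t/(\alpha+\beta)$ |
| charge | $v=y=C$ | $0$ | $g_t/(2\beta)$ |
| sink | $v=y\in[0,C]$ | $0$ | $g_t/\beta$ |
| source | $v=C,\ y\in[0,C]$ | $2a_t/\alpha$ | $(g_t+a_t)/\beta$ |
| wire | $v\in[0,C],\ y=0$ | $a_t/\beta$ | $2(g_t+a_t)/(\alpha+\beta)$ |
| switch | $v\in\{-D,C\},\ y=-D$ | $a_tS/(P^C+P^D)$ | $2(g_t+a_t)/\alpha$ |

Choose positive integers $n_C,n_D$ with $n_CC=n_DD$, and an integer $\ell$ with

$$(\ell-n_C-n_D)\min\{C,D\}\ge2S.$$

The first $T_0=\lceil T/2\rceil$ periods are sinks. After them, each row of the array takes $L$ consecutive periods. Within a row, each lane takes $\ell$ padding periods, one *data period*, and $\ell$ more padding periods. The data period has the type of its cell, and is idle if the cell is empty. All periods after $T_0$ that lie outside the lanes are idle.

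We say that the array *fits* if its rows end by period $T$ and its lanes take $L'\le LD/(2S)$ periods per row.

In each block, we choose the padding so that its values $v_t$ sum to $D$ times the number of switches, minus $C$ times the number of sources:

- For each switch, take $n_C$ charge periods and $n_D-1$ discharge periods.
- For each source, take $n_C-1$ charge periods and $n_D$ discharge periods.
- Add groups of $n_C$ charge and $n_D$ discharge periods until fewer than $n_C+n_D$ padding periods remain. These remaining periods are idle.

Among the padding periods of the block, the discharge periods come first, the idle periods next, and the charge periods last.

With this choice, $\rho_t$ equals the output of the cell in each data period, and is zero in each padding period. The sum of $v_t$ over a block equals its total input. By (3), the equation of a block therefore says that $h$ has the same value before and after the block.

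Let $B$ consist of period $T_0$, the last period of every block, and all periods after $T_0$ outside the lanes. Call an offer *conforming* if $h_j=0$ for all $j\in B$ and each $(v_t,y_t)$ is allowed by its type. For $t\le T_0-L$, we only require $y_t\in[0,C]$, since the reserves of these periods do not affect any $h_j$ with $j\ge T_0$.

**Lemma 2.** *Suppose that (4) holds and the array fits. Every conforming deliverable offer gives a state of the array, and every state arises in this way.*

*Proof.* The first claim follows because $h$ is zero before and after every block.

Conversely, take a state and let it determine $(v_t,y_t)$ for $t>T_0$. Set $v_t=y_t=(E-e_0)/T_0\le C$ for $t\le T_0$, and $r^+=0$. The power limits hold. The block equations give $h_j=0$ for all $j\in B$. It remains to check $h_t\ge0$ inside the blocks, and $f_t=e_t\ge0$.

Suppose that $t$ precedes every charge period of its block. Each data period of the block up to $t$ has $v\le C$. The $\ell$ padding periods before it have total $v$ at most $-2S$, and all other padding periods up to $t$ have $v\le0$. So the sum of $v$ from the start of the block to $t$ is nonpositive, and (3) gives $h_t\ge0$.

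Otherwise, let $j$ be the last period of the block. Then

$$h_t=\sum_{i=t+1}^{j}(v_i-\rho_{i-L}).$$

Every padding period in this sum is a charge period and contributes $C$. Every data period contributes at least $-2S$ and is followed by $\ell$ padding periods. Again $h_t\ge0$.

Finally, at the start of each row we have $h=0$, and so $e\ge E-L'S$. During the row, $e$ falls by at most $L'D$. Hence $e_t\ge E-2L'S\ge E-LD\ge0$. ∎

*3) Prices.* Set $\gamma^+=0$, and define the other prices by the table, with

$$a_t=|B\cap[t,t+L-1]|,\qquad g_t=\lambda-|B\cap[t,T]|,\qquad \lambda=c_0T.$$

Here $a_t\le T$, and $a_t\ge1$ exactly when $t>T_0-L$. We choose the integer constant $c_0$ so large that all $\pi_t$ are positive and

$$g_t\,\frac{\beta-\alpha}{\alpha+\beta}>a_t\quad\text{for all }t.\tag{5}$$

**Lemma 3.** *Under the assumptions of Lemma 2, suppose that the array has a state. Then the optimal offers at these regular prices are exactly the conforming deliverable offers.*

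*Proof.* Substitute $x_t=\psi(y_t)$, $r^-_t=\psi(v_t)-\psi(y_t)$, and $h_j=h_0-\sum_{t\le j}y_t-\sum_{t\in W_j}\rho_t$. This gives

$$\Pi=|B|h_0+\sum_tG_t(v_t,y_t)-\sum_{j\in B}h_j,\tag{6}$$

where

$$G_t(v,y)=g_ty-\pi_t\psi(y)+\gamma^-_t\big(\psi(v)-\psi(y)\big)-a_t(v-y).$$

We show that the maximizers of $G_t$ on $-D\le y\le v\le C$ are exactly the pairs that a conforming offer may use.

For the first four types, $\gamma^-_t=0$. A maximizer has $v=y$ if $a_t\ge1$, and $v$ is free if $a_t=0$. The remaining function of $y$ has slope $g_t-\pi_t\alpha$ on $[-D,0]$ and slope $g_t-\pi_t\beta$ on $[0,C]$. The signs of these slopes are $(-,-)$, $(+,-)$, $(+,+)$, and $(+,0)$, respectively, as required.

For the other types, write $G_t=V(v)+Y(y)$, with

$$V(v)=\gamma^-_t\psi(v)-a_tv,\qquad Y(y)=(g_t+a_t)y-(\pi_t+\gamma^-_t)\psi(y).$$

- For a source, $V$ is strictly increasing, and $Y$ is maximal exactly on $[0,C]$.
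- For a switch, $Y$ is strictly decreasing. The function $V$ is convex with a kink at 0, and $V(-D)=V(C)$. So it is maximal exactly at these two endpoints.
- For a wire, $Y(y)=-(g_t+a_t)\frac{\beta-\alpha}{\alpha+\beta}|y|$. We have $V(v)=0$ for $v\ge0$, and $V(v)\le a_t|v|\le a_t|y|$ for $v<0$. By (5), $G_t\le0$, with equality exactly when $y=0$.

Since $h_j\ge0$, equation (6) gives $\Pi\le|B|h_0+\sum_t\max G_t$. Equality holds exactly for conforming offers, and a deliverable one exists by Lemma 2. ∎

*4) Proof of Theorem 3.* There is a constant $c_1>0$ such that the array of Lemma 1 fits whenever $kM^2\le c_1L$ and $2\le k\le c_1T/L$. Take $k=\lfloor c_1\omega/4\rfloor$, and let $M=2^\mu$ be the largest power of two with $M^2\le4L/\omega$. For $\omega\ge\omega_0=8/c_1$, the array fits. Also $\mu\ge\max\{1,\frac12\log_2(L/\omega)\}$, so

$$K=k\mu=\Omega\big(\omega\log(2L/\omega)\big).$$

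The bit of a switch period is $r^-_t/(P^C+P^D)$. By Lemmas 1–3, an affine function of these reserves maps the optimal face of $\mathcal P$ onto $\mathrm{COR}(K)$.

Now consider an LP as in the theorem. Let $d$ be any linear function of the down reserves of the switch periods. Their prices are positive, so $\Pi+\epsilon d$ is again a profit at regular prices for small $\epsilon>0$.

The right derivative of the optimal value at $\epsilon=0$ is the maximum of $d$ over the optimal face of $\Pi$. This holds both for the LP and for $\mathcal P$, and their optimal values agree. Since $d$ is arbitrary, the two optimal faces have the same projection onto these reserves.

The optimal face of the LP is therefore an extended formulation of $\mathrm{COR}(K)$. It is obtained from the LP by adding one equation. By (1), the LP has at least $1.5^K$ inequalities. ∎

*5) Proof of Corollary 2.* Take an unweighted maximum cut instance on $k\ge2$ vertices. Use the construction above with $M=2$, $L=\lceil4k/c_1\rceil$, $T=L^2$, and $e_0=E=LD$, with one register per vertex.

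In the exchange of two registers, $\chi_1-\chi_3$ is 1 if their values differ and 0 otherwise. Let $d$ be the sum of these expressions over all edges, written as a linear function of the reserves. It varies by at most $k^2$ over $\mathcal P$.

By step 1 of Appendix B, all flows at the vertices of $\mathcal P$ are multiples of a fixed rational number. The same holds for the prices. Hence every nonoptimal vertex loses at least a fixed positive amount of profit.

Take $\epsilon=c_2/k^2$, with a small rational constant $c_2>0$. The prices of $\Pi+\epsilon d$ are regular, and its optimum lies on the optimal face of $\Pi$. The optimal value therefore increases by exactly $\epsilon$ times the size of a maximum cut. All numerators and denominators are polynomial in $k$. ∎

### D. Proof of Theorem 4

We use a randomized form of the rounding argument of Bárány and Grinberg [15]. Take an SR-LP solution. By Theorem 1(c), the variables of each period are a convex combination of finitely many solutions of (2d)–(2g). Call a period *undecided* if more than one of its weights is positive.

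Process the periods chronologically. Whenever four processed periods are undecided, their positive weights have at least four degrees of freedom. Some nonzero change of these weights therefore preserves the three totals of $v$, $y$, and $w$ over these periods. Move in this direction or its opposite until a weight vanishes, with probabilities that make the expected change zero. Repeat until at most three processed periods are undecided. At the end, decide the remaining periods by sampling from their weights.

Every outcome satisfies (2d)–(2g), and the expected outcome is the original solution.

Just after period $t$ is processed, the sums of $v,w,\rho,\sigma$ over periods $1,\dots,t$ still have their original values. At most three of these periods change later, so each of these sums changes by at most $3S$. By (3),

$$h_t=h_0-\sum_{i\le t}v_i+\sum_{i\le t-L}\rho_i,\qquad f_t=f_0+\sum_{i\le t}w_i+\sum_{i\le t-L}\sigma_i.$$

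Hence every outcome has $h_t,f_t\ge-6S$.

Now multiply all power and reserve variables by $\tau=R/(R+6S)$. This preserves (2d)–(2g), and both slacks become at least $(1-\tau)R-6\tau S=0$. We obtain a random SR-MIP solution whose expected profit is $\tau$ times that of the LP solution. ∎
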